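# Bounded Switching in Mixed-Integer Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Makarow and Kirches proved that relaxed model predictive control followed by sum-up rounding is practically asymptotically stable. Their switching rate grows without bound as the residual set shrinks. We study when this growth can be avoided for smooth systems, assessing the state at the sampling instants as they do. If the relaxed system is small-time locally controllable and satisfies the Lie rank condition, one number of switches and one dwell time serve every residual set. Free switching times then give asymptotic stability with no residual. Without controllability, we assume power-type costs, such as quadratic ones, and a steady-state multiplier with positive entries. For large $K$, a rounding rule with $K$ pulses per sampling interval and timing resolution $\delta t$ leaves a residual $O(K^{-q}+\delta t)$. Here $q\ge2$ is any even order below which Hermes' bracket condition holds. Among inputs that stay near the steady-state multiplier in the integral sense, this exponent is optimal for two modes under Stefani's bracket condition and short sampling intervals. For analytic planar systems with two modes, we determine the optimal order in this class in every case.

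**Index Terms:** Model Predictive Control, Integer Approximation, Dwell Time, Asymptotic Stability, Lie Brackets.

## I. Introduction

Discrete actuators make optimal control problems combinatorial, which is a serious obstacle in real time. The integer approximation framework [2], [3] avoids the combinatorial search. It convexifies the dynamics, solves a continuous problem, and recovers a discrete input by sum-up rounding (SUR). The resulting state error is at most proportional to the grid width.

Model predictive control (MPC) must also guarantee stability. Makarow and Kirches [1] combine SUR on an oversampling grid of width $\delta t$ with the inherent robustness of MPC [4]. Their main result [1, Thm. 4.2] provides, for each level $\kappa>0$ of the value function, a width $\delta t$ that gives practical asymptotic stability with that level set as residual set. In their scheme, $\delta t$ is both the timing resolution and the guaranteed time between switches. Near a fractional steady-state multiplier, SUR switches at a rate proportional to $1/\delta t$. Any dwell time of the actuator therefore limits the attainable $\kappa$.

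Dwell times are treated for open-loop rounding in [5] and for recursive feasibility of MPC in [6]. The authors in [7], [8] obtain practical stability under dwell time for switched affine systems and for systems with Lipschitz nonlinearities. The real-time scheme in [9] comes with bounds on the loss in the objective. Limit cycles of switched affine systems are stabilized in [10] by online integer optimization. Averaging [11] and contraction [12] describe the response to periodic switching.

We separate the number of switches from the timing resolution, and we design the rounding so that most of its error vanishes at the steady state. Two earlier ideas are close to this approach. Correcting the switching times of a precomputed pattern is the principle of model predictive pulse pattern control for electrical drives [13]. That MPC can remain asymptotically stable under model errors that vanish at the set-point is shown in [14].

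*Contributions.* Section II introduces the relaxed problem and pulse patterns. All results assume smooth dynamics, which is more than [1] requires. Section III keeps the general costs of [1] and adds local controllability. We obtain the conclusion of [1, Thm. 4.2] with a switch count and a dwell time independent of $\kappa$, and we reach $\kappa=0$ with free switching times (Theorem 3.3). Section IV replaces controllability by power-type costs and a positive steady-state multiplier. For inputs that stay near this multiplier, we reduce the optimal residual to an open-loop return error (Theorem 4.3). We then bound its order by Lie brackets, with a matching lower bound for a class of two-mode systems (Theorem 4.5). Section V shows that the hypotheses of [1] alone do not permit bounded switching, and that both terms of our residual bound are needed.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the sum norm, and $\mathcal B_r$ for the closed ball of radius $r$ about the origin. Sublevel sets are $\mathrm{lev}_cV:=\{x\mid V(x)\le c\}$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. The flow of a vector field $X$ is $\mathrm e^{tX}$, and $\mathrm{ad}_XY:=[X,Y]=DY\,X-DX\,Y$. Positive constants $c,C$ may change from line to line. They never depend on the number of pulses or on $\delta t$.

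## II. Problem Formulation

Consider $\dot x=f(x,v)$ with $x\in\mathbb R^{n_x}$ and $v\in\{v^1,\dots,v^m\}$, $m\ge2$. Let $f_i:=f(\cdot,v^i)$ and $\mathbb U:=\{u\in[0,1]^m\mid\sum_iu_i=1\}$. The relaxed system is
$$\dot x=\sum_{i=1}^m w_i(t)f_i(x),\qquad w(t)\in\mathbb U, \tag{1}$$
with measurable $w$. Its solution is $\varphi(t,x,w)$. For the sampling time $\Delta t>0$, put $F(x,w):=\varphi(\Delta t,x,w)$.

**Assumption 1** (Regularity and Steady State). The fields $f_i$ are $C^\infty$. On bounded time intervals, solutions of (1) from a bounded set exist and are bounded uniformly in $w$. For some $u_{\rm f}\in\mathbb U$, the field $f_0:=\sum_iu_{{\rm f},i}f_i$ satisfies $f_0(0)=0$.

### A. Relaxed Optimal Control Problem

For $\mathbf u\in\mathbb U^N$, let $x_0=x$ and $x_{k+1}=F(x_k,u_k)$. Define
$$J_N(x,\mathbf u):=\sum_{k=0}^{N-1}\ell(x_k,u_k)+J_{\rm f}(x_N),\qquad V_N(x):=\min\{J_N(x,\mathbf u)\mid x_N\in\mathbb X_{\rm f}\}.$$
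The MPC law $\mu(x)$ is the first entry of any minimizer. We use the stabilizing design of [1].

**Assumption 2** (Costs and Terminal Conditions). The costs $\ell,J_{\rm f}\ge0$ are continuous, $\ell(0,u_{\rm f})=J_{\rm f}(0)=0$, and $\ell(x,u)\ge\alpha_1(\|x\|)$ with $\alpha_1\in\mathcal K_\infty$. The terminal set is $\mathbb X_{\rm f}=\mathrm{lev}_\pi J_{\rm f}$ with $\pi>0$. For each $x\in\mathbb X_{\rm f}$, some $\mu_{\rm f}(x)\in\mathbb U$ satisfies
$$J_{\rm f}(F(x,\mu_{\rm f}(x)))\le J_{\rm f}(x)-\ell(x,\mu_{\rm f}(x)).$$

Fix any $\rho>0$ and put $\mathcal D:=\mathrm{lev}_\rho V_N$. Then $\mathcal D\subseteq\mathcal B_R$ with $R:=\alpha_1^{-1}(\rho)$.

**Remark 1** (Prediction Model). In [1], the relaxed successor is written as a convex combination of the sampled modes. This can differ from $F(x,u)$. For $\dot x=vx$, $v=\pm1$, and $u=(\frac12,\frac12)$, the two maps give $x\cosh\Delta t$ and $x$. The estimate of [2] concerns $F$, and SUR converges to $F$. We therefore read [1, Thm. 4.2] with this model.

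### B. Pulse Patterns and Oversampling

A *pattern* $P$ is a list of pulses $(i_j,t_j)$, $j=1,\dots,K$, with $t_j>0$ and $\sum_jt_j=\Delta t$. Pulse $j$ applies mode $i_j$ for the time $t_j$. We identify $P$ with the corresponding binary control in (1). It causes at most $K$ switches per sampling interval, and its *dwell time* is $\min_jt_j$. Pulses of length zero are deleted whenever they arise. Put
$$\sigma(w,w'):=\max_{t\le\Delta t}\Big\|\int_0^t(w-w')\,\mathrm ds\Big\|_1,\qquad\sigma_P:=\sigma(P,u_{\rm f}).$$

We use two results from [2]. First, SUR on $K$ equal cells turns any relaxed control $w$ into a pattern with
$$\sigma(\mathrm{SUR}_K(w),w)\le m^2\Delta t/K. \tag{2}$$
Second, integration by parts and Grönwall's lemma give, for $t\le\Delta t$,
$$\|\varphi(t,x,w)-\varphi(t,x',w')\|\le C_0\big(\|x-x'\|+\sigma(w,w')\big). \tag{3}$$
Here $C_0$ depends only on $\Delta t$ and on bounds for $f_i$ and $Df_i$ on a ball containing both trajectories. We fix $C_0$ for initial states in $\mathcal B_{R+1}$.

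Let $s_i(j)$ be the time that $P$ spends in mode $i$ during its first $j$ pulses. Two patterns with the same mode sequence satisfy
$$\sigma(P,P')\le2\max_j\|s(j)-s'(j)\|_1. \tag{4}$$
To see this, interpolate $s$ and $s'$ linearly in $j$. Then $s(j)$ is the integral of $P$ up to the time $\|s(j)\|_1$. This time differs from $\|s'(j)\|_1$ by at most $\|s(j)-s'(j)\|_1$, and the integral of $P'$ is $1$-Lipschitz in time. The argument allows zero lengths, so the patterns with at most $K$ pulses form a compact set with respect to $\sigma$.

**Lemma 2.1** (Grid Alignment). Let $\delta t=\Delta t/N_{\rm os}$ with $N_{\rm os}\in\mathbb N$, and let $P$ have dwell time $\tau$. There is a pattern $[P]_{\delta t}$ that switches only at multiples of $\delta t$, has no more pulses than $P$, has dwell time at least $\tau/2$, and satisfies $\sigma([P]_{\delta t},P)\le2m\,\delta t$.

*Proof.* Round each total $s_i(K)$ up or down to a multiple of $\delta t$ so that the sum remains $\Delta t$. Round all $s_i(j)$ in the direction chosen for mode $i$, and take the increments as new durations. Each duration changes by less than $\delta t$. A surviving pulse thus has length at least $\max\{\delta t,\tau-\delta t\}\ge\tau/2$. The last claim follows from (4). ∎

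Throughout, $\delta t$ is either of this form or zero. The value $\delta t=0$ means free switching times, with $[P]_0:=P$.

## III. Exact Set-Point Stabilization

As in [1], we consider the states $x_n$ at the times $n\Delta t$. Let $\mathcal P=\mathrm{lev}_\kappa V_N$ with $\kappa<\rho$. The origin is *$\mathcal P$-practically asymptotically stable* in $\mathcal D$ if both sets are positive invariant and some $\beta\in\mathcal{KL}$ satisfies $\|x_n\|\le\beta(\|x_0\|,n)$ whenever $x_0\in\mathcal D$ and $x_n\notin\mathcal P$.

### A. Inherent Robustness

The next proposition collects the robustness estimates of [1], [4] in the form we need. Appendix A contains a proof.

**Proposition 3.1** (Perturbed Cost Decrease). Suppose Assumptions 1 and 2 hold. There are $\gamma_0\in(0,1]$ and $\alpha_2,\alpha_J\in\mathcal K_\infty$, $\alpha_2\ge\alpha_1$, such that $\alpha_1(\|x\|)\le V_N(x)\le\alpha_2(\|x\|)$ on $\mathcal D$. If $x\in\mathcal D$ and $\gamma:=\|y-F(x,\mu(x))\|\le\gamma_0$, then $y$ is feasible and
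$$V_N(y)\le V_N(x)-\alpha_1(\|x\|)+\alpha_J(\gamma). \tag{5}$$

To prove practical stability, it suffices to verify on $\mathcal D$ that
$$V_N(x_{n+1})\le\max\{\kappa,\;V_N(x_n)-c\,\alpha_1(\|x_n\|)\}. \tag{6}$$
Indeed, (6) makes $\mathcal D$ and $\mathcal P$ invariant. If $x_n\notin\mathcal P$, the decrease has held at every earlier step, and the usual Lyapunov argument yields $\beta$ [15, Ch. 2]. For $\kappa=0$, it yields asymptotic stability.

### B. Stability With a Fixed Dwell Time

**Assumption 3** (Local Controllability). The Lie algebra generated by $f_1,\dots,f_m$ has full rank at the origin. For every $T>0$, the states that (1) reaches from the origin in time $T$ form a neighborhood of the origin.

This holds, for example, if $u_{\rm f}$ has positive entries and the linearization of (1) at $(0,u_{\rm f})$ is controllable. The following lemma is a fixed-time version of the classical normal reachability argument [16], [17]. It is proved in Appendix B.

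**Lemma 3.2** (Exact Steering). Suppose Assumptions 1 and 3 hold. There are $r>0$ and patterns $Q(x,y)$, $x,y\in\mathcal B_r$, with $F(x,Q(x,y))=y$. They share one mode sequence, and their durations are positive and continuous in $(x,y)$.

**Theorem 3.3** (Bounded Switching in Mixed-Integer MPC). Suppose Assumptions 1–3 hold. There are $K\in\mathbb N$, $\tau>0$, and a feedback $x\mapsto P(x)$ on $\mathcal D$ with at most $K$ pulses and dwell time at least $\tau$, such that:

1. The origin is asymptotically stable in the positive invariant set $\mathcal D$ for $x_{n+1}=F(x_n,P(x_n))$. Near the origin, $F(x,P(x))=F(x,\mu(x))$.
2. For every $\kappa\in(0,\rho)$ and all sufficiently small $\delta t>0$, the grid feedback $[P(x)]_{\delta t}$ makes the origin $\mathrm{lev}_\kappa V_N$-practically asymptotically stable in $\mathcal D$. It has at most $K$ pulses and dwell time at least $\tau/2$, independently of $\kappa$ and $\delta t$.

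*Proof.* Choose $r'\in(0,r]$ with $\alpha_2(r')\le\alpha_1(r)$. If $x\in\mathcal D\cap\mathcal B_{r'}$, then $x_+:=F(x,\mu(x))$ lies in $\mathcal B_r$ by (5). For these $x$, set $P(x):=Q(x,x_+)$.

For all other $x\in\mathcal D$, set $P(x):=\mathrm{SUR}_K(\mu(x))$. Take $K$ at least as large as the number of pulses of $Q$, and such that
$$C_0m^2\Delta t/K\le\gamma_1/2,\qquad\gamma_1:=\min\{\gamma_0,\alpha_J^{-1}(\alpha_1(r')/2)\}.$$
By compactness of $\mathcal B_r$, all these patterns have a common positive lower bound $\tau$ on their dwell times. The successor error is zero for $\|x\|\le r'$ and at most $\gamma_1/2$ otherwise. Hence (5) gives (6) with $\kappa=0$ and $c=1/2$, which proves the first claim.

For the second claim, let $s:=\alpha_2^{-1}(\kappa/2)$ and require
$$2mC_0\,\delta t\le\min\{\gamma_1/2,\ \alpha_J^{-1}(\alpha_1(s)/2)\}.$$
By Lemma 2.1 and (3), alignment adds at most $2mC_0\delta t$ to the error. If $\|x\|>r'$ or $s\le\|x\|\le r'$, then (5) still gives a decrease by $\alpha_1(\|x\|)/2$. In the remaining case, the successor has value at most $\kappa/2+\alpha_1(s)/2\le\kappa$. Thus (6) holds. ∎

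**Remark 2** (Behavior Between Samples). If no $f_i$ vanishes at the origin, a positive dwell time rules out convergence to the origin in continuous time. In part 1, the trajectory approaches the periodic orbit generated by $Q(0,0)$. Appendix B shows that this orbit can be placed in any prescribed neighborhood of the origin, on which $K$ and $\tau$ then depend.

## IV. Control Input Rounding

We now drop Assumption 3 and ask what a given number of pulses can achieve.

**Assumption 4** (Power-Type Costs). We have $b:=\min_iu_{{\rm f},i}>0$. For some $p\ge1$ and $c_1>0$, the functions $\ell^{1/p}$ and $J_{\rm f}^{1/p}$ are Lipschitz on bounded sets, and $\ell(x,u)^{1/p}\ge c_1(\|x\|+\|u-u_{\rm f}\|)$.

Positive definite quadratic costs, as in the experiment of [1], satisfy the cost conditions with $p=2$. Let $W:=V_N^{1/p}$. Under Assumptions 1, 2, and 4, Appendix A provides $c_2,L_J>0$ and $\lambda_0\in[0,1)$ such that, for $x,y,\gamma$ as in Proposition 3.1,
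$$c_1(\|x\|+\|\mu(x)-u_{\rm f}\|)\le W(x)\le c_2\|x\|,\qquad W(y)\le\lambda_0W(x)+L_J\gamma. \tag{7}$$

*Pattern Rounding.* Let $P$ be a reference pattern with $K$ pulses and $\sigma_P\le b\Delta t/2$. Its time average $\bar u$ satisfies $\bar u_i\ge b/2$. For $u\in\mathbb U$ and $\xi:=u-u_{\rm f}$, define $\mathcal R_P(u)$ as follows.

- If $\|\xi\|\le b/4$, multiply the length of every pulse of mode $i$ by $a_i:=1+\xi_i/\bar u_i\in[\frac12,\frac32]$.
- Otherwise, use $\mathrm{SUR}_K(u)$.

The total length remains $\Delta t$ because $\sum_i\xi_i=0$. The rule keeps the number of pulses and at least half the dwell time of $P$, and it needs no optimization. Its error relative to the reference vanishes at the steady state.

**Proposition 4.1** (Relative Rounding Error). Suppose Assumption 1 holds and $b>0$. There is $C_1$, independent of $P$, such that for $\|z\|\le1$, $\|y\|\le R$, and $u\in\mathbb U$,
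$$\|F(z+y,\mathcal R_P(u))-F(z,P)-F(y,u)\|\le C_1(\sigma_P+\|z\|)(\|y\|+\|u-u_{\rm f}\|). \tag{8}$$

The proof is in Appendix C. Given reference patterns $P_n$ and reference points $z_n$, consider the closed loop
$$x_{n+1}=F\big(x_n,[\mathcal R_{P_n}(\mu(x_n-z_n))]_{\delta t}\big). \tag{9}$$

**Proposition 4.2** (Stability With Pattern Rounding). Suppose Assumptions 1, 2, and 4 hold. There are $\varepsilon_0\in(0,1]$, $\lambda\in(0,1)$, and $C$ with the following property. Let $\sigma_{P_n},\|z_n\|,\delta t\le\varepsilon_0$ for all $n$, and put $d:=\sup_n\|F(z_n,P_n)-z_{n+1}\|$. If $x_0-z_0\in\mathcal D$, then $x_n-z_n\in\mathcal D$ for all $n$, and
$$\|x_n-z_n\|\le C\lambda^n\|x_0-z_0\|+C(d+\delta t). \tag{10}$$
If $z_n\equiv0$, the origin is $\mathrm{lev}_\kappa V_N$-practically asymptotically stable in $\mathcal D$ for every $\kappa\in(0,\rho)$ with $\kappa^{1/p}\ge C(d+\delta t)$.

*Proof.* Suppose $y_n:=x_n-z_n\in\mathcal D$. Lemma 2.1, (3), (7), and (8) give
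$$\gamma:=\|y_{n+1}-F(y_n,\mu(y_n))\|\le\frac{2C_1\varepsilon_0}{c_1}W(y_n)+d+2mC_0\delta t.$$
Since $F(0,u_{\rm f})=0$, (3) yields $d\le(2C_0+1)\varepsilon_0$. Hence $\gamma=O(\varepsilon_0)$ uniformly. Choose $\varepsilon_0\le\min\{1,b\Delta t/2\}$ so small that
$$\gamma\le\gamma_0,\qquad L_J\gamma\le(1-\lambda_0)\rho^{1/p},\qquad 2L_JC_1\varepsilon_0/c_1\le(1-\lambda_0)/2.$$
Then (7) shows $y_{n+1}\in\mathcal D$ and
$$W(y_{n+1})\le\lambda W(y_n)+C_2(d+\delta t),$$
with $\lambda:=(1+\lambda_0)/2$ and $C_2:=L_J\max\{1,2mC_0\}$. Iteration gives (10).

If $\kappa^{1/p}\ge2C_2(d+\delta t)/(1-\lambda)$, the right-hand side is at most $\frac{1+\lambda}2\max\{W(y_n),\kappa^{1/p}\}$. For $z_n\equiv0$, this implies (6). ∎

If the reference is itself a switched trajectory, then $d=0$. With free switching times, the relaxed MPC law thus makes every trajectory within these bounds exponentially attractive, without adding a pulse.

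For set-point control, define the *return error*
$$d_\varepsilon(K):=\min\{\|F(0,P)\|\mid P\text{ has at most }K\text{ pulses},\ \sigma_P\le\varepsilon\}.$$
The minimum exists for $K\ge m^2\Delta t/\varepsilon$, by (2) and compactness. A trajectory $x_{n+1}=F(x_n,P_n)$ is *of class $(K,\varepsilon)$* if each $P_n$ has at most $K$ pulses and $\limsup_n\sigma_{P_n}\le\varepsilon$. Its inputs may be generated in any way.

**Theorem 4.3** (Optimal Residual). Suppose Assumptions 1, 2, and 4 hold. Let $0<\varepsilon\le\varepsilon_0$, $\delta t\le\varepsilon_0$, and $K\ge m^2\Delta t/\varepsilon$.

1. Let $z_n\equiv0$ and let $P_n\equiv P$ attain $d_\varepsilon(K)$. Then (9) uses at most $K$ pulses, and $\limsup_n\|x_n\|\le C(d_\varepsilon(K)+\delta t)$ for all $x_0\in\mathcal D$.
2. Every trajectory of class $(K,\varepsilon)$ satisfies $\limsup_n\|x_n\|\ge d_\varepsilon(K)/(1+C_0)$.
3. Some trajectory of class $(K,\varepsilon)$ converges to the origin if and only if $d_\varepsilon(K)=0$. In that case, the feedback of part 1 with $\delta t=0$ is exponentially stabilizing on all of $\mathcal D$.

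*Proof.* Part 1 follows from (10).

For part 2, let $\bar r:=\limsup_n\|x_n\|$. Since $d_\varepsilon(K)\le C_0$, we may assume $\bar r<1$. For large $n$, (3) gives $\|F(0,P_n)\|\le\|x_{n+1}\|+C_0\|x_n\|$. A subsequence of $(P_n)$ converges to a pattern $P'$ with at most $K$ pulses and $\sigma_{P'}\le\varepsilon$. Therefore $d_\varepsilon(K)\le\|F(0,P')\|\le(1+C_0)\bar r$.

Part 2 proves necessity in part 3. If $d_\varepsilon(K)=\delta t=0$, then (10) is an exponential estimate. By (7), $\mu(x_n)\to u_{\rm f}$. By (4), the applied patterns converge to $P$, so the trajectory is of class $(K,\varepsilon)$. ∎

**Remark 3** (Scope of the Lower Bound). Along a pattern $P$,
$$\sum_if_i(0)\int_0^t(P-u_{\rm f})_i\,\mathrm ds=x(t)-x(0)+O\big(\sup_s\|x(s)\|\big).$$
If $f_1(0),\dots,f_m(0)$ are affinely independent, it follows that $\sigma_P\le C\sup_s\|x(s)\|$ near the origin. Class $(K,\varepsilon)$ then contains every $K$-pulse trajectory whose continuous-time ultimate bound is sufficiently small.

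*Order of the Return Error.* Let $g_i:=f_i-f_0$, so that $\sum_iu_{{\rm f},i}g_i=0$. Consider the iterated Lie brackets of $f_0,g_1,\dots,g_m$, including these fields themselves. Let $S_j$ be the span of the values at the origin of those with at most $j$ factors from $g_1,\dots,g_m$. Thus $S_0=\{0\}$, and $S_1$ is the controllable subspace of the linearization. For even $q\ge2$, consider the condition
$$S_j=S_{j-1}\quad\text{for all even }j\text{ with }2\le j<q. \tag{H$_q$}$$
This is Hermes' condition from controllability theory [18], imposed only below the order $q$. Condition (H$_2$) is empty.

**Proposition 4.4** (Return Error). Suppose Assumption 1 holds, $b>0$, and $q\ge2$ is even.

1. Under (H$_q$), for every sufficiently large $K$ there is a pattern $P$ with at most $K$ pulses, dwell time at least $c/K$, $\sigma_P\le C/K$, and $\|F(0,P)\|\le CK^{-q}$. If also $S_{q-1}=\mathbb R^{n_x}$, one can achieve $F(0,P)=0$.
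2. Let $m=2$ and $g:=f_2-f_1$, and suppose $\mathrm{ad}_g^qf_0(0)\notin S_{q-1}$. There is $T^*>0$ such that, if $\Delta t\le T^*$ and $\varepsilon$ is sufficiently small, then $d_\varepsilon(K)\ge cK^{-q}$. For $n_x=2$, no restriction on $\Delta t$ is needed.

Appendix D contains the proof. The bound $K^{-2}$ is familiar from symmetric splitting [19]. The bracket condition in part 2 is Stefani's obstruction to local controllability [20], and the integral estimate behind it is of the type used in [20], [21]. Here these conditions determine the closed-loop accuracy that a switching budget allows.

**Theorem 4.5** (Residual Versus Switching Rate). Suppose Assumptions 1, 2, 4, and (H$_q$) hold. For all sufficiently large $K$ and all $\delta t\le\varepsilon_0$, pattern rounding of $\mu$ gives a feedback on $\mathcal D$ with at most $K$ pulses, dwell time at least $c/K$, and
$$\|x_n\|\le C\lambda^n\|x_0\|+C(K^{-q}+\delta t). \tag{11}$$
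The origin is $\mathrm{lev}_\kappa V_N$-practically asymptotically stable in $\mathcal D$ for every $\kappa\in(0,\rho)$ with $\kappa^{1/p}\ge C(K^{-q}+\delta t)$. If $S_{q-1}=\mathbb R^{n_x}$, the term $K^{-q}$ can be omitted in both statements.

Under the hypotheses of Proposition 4.4(2), for small $\varepsilon$ and large $K$, every trajectory of class $(K,\varepsilon)$ satisfies $\limsup_n\|x_n\|\ge cK^{-q}$.

*Proof.* Apply Proposition 4.2 with $z_n\equiv0$ and the pattern of Proposition 4.4(1). Rounding and alignment each lose at most a factor of two in the dwell time. The lower bound combines Theorem 4.3(2) with Proposition 4.4(2). ∎

In the plane, the upper and lower bounds leave no gap.

**Corollary 4.6** (Planar Systems). Suppose Assumption 1 holds, $b>0$, $n_x=m=2$, and the fields are analytic. Let $k^*$ be the least $k\ge1$ with $\mathrm{ad}_g^kf_0(0)\notin\mathbb Rg(0)$, or $\infty$ if there is none. Fix a sufficiently small $\varepsilon>0$. For large $K$, the return error $d_\varepsilon(K)$ is zero if $k^*$ is odd or infinite, and of exact order $K^{-k^*}$ if $k^*$ is even.

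*Proof.* If $g(0)=0$, both modes vanish at the origin, so $k^*=\infty$ and $d_\varepsilon(K)=0$. Otherwise, choose analytic coordinates with $g=\partial_1$. The second component of $f_0$ has the form $\psi(\zeta_1)+\zeta_2\chi(\zeta)$, where $\psi$ vanishes to order exactly $k^*$.

Let $k^*$ be finite, and give $\zeta_1,\zeta_2$ the weights $1,k^*$. As differential operators, $f_0$ does not lower weighted order, and $g$ lowers it by at most one. The second component of a bracket with fewer than $k^*$ factors $g$ therefore vanishes at the origin. Hence $S_j=\mathbb Rg(0)$ for $1\le j<k^*$, and $S_{k^*}=\mathbb R^2$. Apply Proposition 4.4 with $q=k^*$ if $k^*$ is even, and with $q=k^*+1$ if it is odd.

If $k^*=\infty$, then $\psi\equiv0$ and the first axis is locally invariant. Apply Proposition 4.4(1), whose construction is local, to the scalar system on this axis, where $S_1=\mathbb R$. ∎

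## V. Examples

*Van der Pol Oscillator.* The benchmark of [1] is
$$\dot x_1=x_2,\qquad\dot x_2=(1-x_1^2)x_2-x_1+\sin v,\qquad v=\pm1,$$
with $u_{\rm f}=(\frac12,\frac12)$. Assumption 1 follows from $\frac{\mathrm d}{\mathrm dt}\|x\|^2\le2\|x\|^2+2\|x\|$. The linearization is controllable. For every design satisfying Assumption 2, Theorem 3.3 therefore removes the residual set at a fixed dwell time, provided the switching times are free.

*A System That Needs Fast Switching.* For even $q\ge2$, consider
$$\dot x_1=v,\qquad\dot x_2=-x_2+x_1^q,\qquad v=\pm1.$$
Assumption 1 holds and the linearization is stabilizable. The standard quadratic terminal design [15, Sec. 2.5.5] thus satisfies Assumptions 2 and 4. Here $k^*=q$, so (11) applies.

A pulse of length $t$ contributes at least $t^{q+1}/(2^q(q+1))$ to $\int x_1^q$. Jensen's inequality and variation of constants show that every input with at most $K$ pulses per interval satisfies
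$$\liminf_{n\to\infty}x_2(n\Delta t)\ge\frac{\Delta t^{\,q+1}}{(q+1)(\mathrm e^{\Delta t}-1)(2K)^q}.$$
Moreover, if $x_1(0)=\delta t/2$, every grid input keeps $|x_1(n\Delta t)|\ge\delta t/2$.

For large $K$ and small $\delta t$, the best worst-case residual over all controllers is therefore of exact order $K^{-q}+\delta t$. No restriction on $\sigma_P$ is needed here. In particular, Theorem 3.3 fails if Assumption 3 is omitted. Enforcing a dwell time $\tau$ through $\delta t=\tau$, as in [1], leaves a worst-case residual of at least $\tau/2$. Pattern rounding with the same dwell time and $\delta t\le\tau^q$ leaves $O(\tau^q)$.

## VI. Conclusion

For smooth, locally controllable systems with full Lie rank, the practical stability theorem of [1] holds with a fixed dwell time. With free switching times, it becomes asymptotic stability at the sampling instants. Under power-type costs and a positive steady-state multiplier, an open-loop return error governs the residual attainable near that multiplier, and Lie brackets bound its order. We have determined this order for all analytic planar systems with two modes. In higher dimensions, our matching lower bound requires two modes, Stefani's condition, and a short sampling interval.

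## Appendix

### A. Proof of Proposition 3.1 and of (7)

We follow the warm-start argument of [4]. Assumption 2 gives $\alpha_1(\|z\|)\le J_{\rm f}(z)\le\pi$ on $\mathbb X_{\rm f}$. Thus $\mathbb X_{\rm f}$ is a compact neighborhood of the origin, and
$$\pi':=\max_{z\in\mathbb X_{\rm f}}\big(J_{\rm f}(z)-\alpha_1(\|z\|)\big)<\pi.$$
Iterating $\mu_{\rm f}$ shows $V_N\le J_{\rm f}$ on $\mathbb X_{\rm f}$. Together with $V_N\le\rho$ on $\mathcal D$, this yields $\alpha_2$. The lower bound follows from $V_N(x)\ge\ell(x,\mu(x))$.

Let $x\in\mathcal D$ and $x_+:=F(x,\mu(x))$. Shift the optimal sequence and append the terminal law to obtain $\tilde{\mathbf u}$. From $x_+$, this sequence has terminal cost at most $\pi'$, and
$$J_N(x_+,\tilde{\mathbf u})\le V_N(x)-\ell(x,\mu(x)). \tag{12}$$
In particular, $x_+\in\mathcal B_R$. The terminal cost and $J_N$ are uniformly continuous functions of $(y,\mathbf u)\in\mathcal B_{R+1}\times\mathbb U^N$. Hence $\tilde{\mathbf u}$ remains admissible within a uniform distance $\gamma_0$ of $x_+$. A modulus of continuity $\alpha_J$ of $J_N$ gives (5).

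Under Assumption 4, $J_{\rm f}(x)^{1/p}\le C\|x\|$ on $\mathbb X_{\rm f}$, so the same arguments give the first part of (7). By (12), $J_N(x_+,\tilde{\mathbf u})^{1/p}\le\lambda_0W(x)$ with $\lambda_0^p:=1-(c_1/c_2)^p$. Finally, $J_N^{1/p}$ is the $p$-norm of a vector of Lipschitz functions on $\mathcal B_{R+1}\times\mathbb U^N$. Its Lipschitz constant $L_J$ gives the second part. ∎

### B. Proof of Lemma 3.2

We use Krener's theorem [16] in the following form. Let smooth fields $X_i$ on a $k$-dimensional manifold generate a Lie algebra of full rank at $z$. For every $\epsilon>0$, there are indices $i_1,\dots,i_k$ and a nonempty open subset of $(0,\epsilon)^k$ that
$$s\mapsto\mathrm e^{s_kX_{i_k}}\circ\dots\circ\mathrm e^{s_1X_{i_1}}(z)$$
maps diffeomorphically onto an open set.

Consider the fields $\bar f_i:=(1,f_i)$ in time and space. Since $\sum_iu_{{\rm f},i}\bar f_i(t,0)=(1,0)$, they have full Lie rank $k=n_x+1$ at $(\Delta t,0)$. Fix $T\in(0,\Delta t/2)$, and let $\mathcal N$ be an open neighborhood of the origin that is reachable in time $T$. Apply Krener's theorem to the fields $-\bar f_i$. It provides indices such that, with
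$$G_y(s):=\mathrm e^{-s_k\bar f_{i_k}}\circ\dots\circ\mathrm e^{-s_1\bar f_{i_1}}(\Delta t,y),$$
the map $G_0$ sends an open set of positive durations diffeomorphically onto an open set $\mathcal O\subset(\Delta t-T,\Delta t)\times\mathcal N$.

Pick $(t',x')\in\mathcal O$. A relaxed control waits at the origin until $t'-T$ and then reaches $x'$ at time $t'$. By (2) and (3) on $[0,t']$, a finite pulse sequence $P'$ satisfies $(t',\varphi(t',0,P'))\in\mathcal O$. The implicit function theorem solves
$$G_y(s)=(t',\varphi(t',x,P'))$$
for smooth positive durations $s(x,y)$ near $(x,y)=(0,0)$. Let $Q(x,y)$ consist of $P'$ followed by $(i_k,s_k),\dots,(i_1,s_1)$. It has length $\Delta t$ and steers $x$ to $y$.

If $T$ is small and $P'$ approximates the relaxed control closely, the trajectory of $Q(0,0)$ is uniformly small, as claimed in Remark 2. ∎

### C. Proof of Proposition 4.1

*1) Small deviations.* Let $\|\xi\|\le b/4$. For $a\in[\frac12,\frac32]^m$, let $H_w(x,a)$ be the solution at time $\Delta t$ of $\dot x=\sum_iw_ia_if_i(x)$. These solutions are reparametrized relaxed trajectories of duration at most $3\Delta t/2$. For $x\in\mathcal B_{R+1}$, they are therefore bounded uniformly in $w$, and so are their first two derivatives in $(x,a)$.

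The state and its first variations together solve a system of the form (1). Applying (3) to that system gives
$$\|DH_P-DH_{u_{\rm f}}\|\le C\sigma_P. \tag{13}$$

Let $\mathbf 1:=(1,\dots,1)$, $a_i:=1+\xi_i/\bar u_i$, and $a_i':=1+\xi_i/u_{{\rm f},i}$. Scaling the length of a pulse has the same effect on its endpoint as scaling its field. Hence
$$F(z+y,\mathcal R_P(u))-F(z,P)=H_P(z+y,a)-H_P(z,\mathbf 1),$$
$$F(y,u)=H_{u_{\rm f}}(y,a')-H_{u_{\rm f}}(0,\mathbf 1).$$
We have $\|a-\mathbf 1\|\le C\|\xi\|$ and $\|a-a'\|\le C\sigma_P\|\xi\|$.

Write both right-hand sides as integrals of the derivative along a line segment. By (13) and the Lipschitz continuity of $DH_{u_{\rm f}}$, the derivatives at corresponding points differ by at most $C(\sigma_P+\|z\|)$. The directions $(y,a-\mathbf 1)$ and $(y,a'-\mathbf 1)$ differ by at most $C\sigma_P\|\xi\|$. Subtraction gives (8).

*2) Large deviations.* Let $\|\xi\|>b/4$. Some pulse of $P$ has length at least $\Delta t/K$. During this pulse, the integrated deviation of any inactive mode changes by at least $b\Delta t/K$. Thus $\Delta t/K\le2\sigma_P/b$. By (2) and (3),
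$$\|F(z+y,\mathrm{SUR}_K(u))-F(y,u)\|+\|F(z,P)\|\le C(\sigma_P+\|z\|).$$
Since $4\|\xi\|/b>1$, this implies (8). ∎

### D. Proof of Proposition 4.4

We first construct weighted coordinates. This step is standard [22], and we include its short proof. We then build a pulse sequence whose leading effect cancels, and modulate it so that all coordinates of weight below $q$ return to zero exactly.

*1) Weighted coordinates.* For $j<q$, let $\mathcal F_j$ be the real span of the brackets that define $S_j$. For $j\ge q$, let $\mathcal F_j$ consist of all smooth fields near the origin. Then $[\mathcal F_j,\mathcal F_k]\subseteq\mathcal F_{j+k}$.

Choose weights $1\le r_1\le\dots\le r_{n_x}\le q$ and fields $Y_k\in\mathcal F_{r_k}$ such that $\{Y_k(0)\mid r_k\le j\}$ is a basis of $\mathcal F_j(0)$ for each $j$. For $r_k<q$, take a multiple of a bracket with exactly $r_k$ factors $g_i$. Define local coordinates $\zeta$ by
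$$x=\mathrm e^{\zeta_1Y_1}\circ\dots\circ\mathrm e^{\zeta_{n_x}Y_{n_x}}(0).$$
Then $Y_1=\partial_1$ and $Y_k(0)=\partial_k$. Every smooth function $\psi$ satisfies $\partial^\alpha\psi(0)=(Y_{n_x}^{\alpha_{n_x}}\cdots Y_1^{\alpha_1}\psi)(0)$. Put $|\alpha|_r:=\sum_kr_k\alpha_k$.

We claim that, for $X_k\in\mathcal F_{j_k}$, the functional $\psi\mapsto(X_1\cdots X_l\psi)(0)$ is a linear combination of derivatives $\partial^\alpha\psi(0)$ with $|\alpha|_r\le j_1+\dots+j_l$. Use induction on $l$, the case $l=0$ being trivial. Exchanging adjacent factors changes the product by a shorter one of the same total weight, so we may reorder freely. The leftmost factor enters only through its value at the origin. It can thus be replaced by a combination of fields $Y_k$ of no greater weight. Move each factor to the left in turn, replace it, and finally sort the product. This proves the claim.

Apply the claim to $Y_{n_x}^{\alpha_{n_x}}\cdots Y_1^{\alpha_1}X$ and $\psi=\zeta_k$. For $X\in\mathcal F_j$, it shows that the Taylor series of the $k$th component of $X$ contains only monomials of weighted degree at least $r_k-j$.

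*2) The limit system.* Let $D_\eta\zeta:=(\eta^{r_k}\zeta_k)_k$ and
$$f_0^\eta:=D_\eta^{-1}f_0\circ D_\eta,\qquad g_i^\eta:=\eta\,D_\eta^{-1}g_i\circ D_\eta.$$
By step 1 and Taylor's theorem, these fields extend smoothly in $(\eta,\zeta)$ to $\eta=0$ on every bounded set of $\zeta$. Their limits $\hat f_0,\hat g_i$ are polynomial. The $k$th components are weighted homogeneous of degrees $r_k$ and $r_k-1$, respectively. Consider
$$\dot\zeta=\hat f_0(\zeta)+\sum_i\nu_i\hat g_i(\zeta),\qquad\nu\in[-1,1]^m. \tag{14}$$
The coordinates of each weight solve a linear equation forced by those of lower weight. Solutions are therefore uniformly bounded on bounded intervals. The coordinates $\zeta'$ of weight below $q$ form a closed subsystem.

Assume (H$_q$). Then all weights in $\zeta'$ are odd. A bracket with an even number of factors $\hat g_i$ has $\zeta'$-components of odd weighted degree, so they vanish at the origin. Scaling commutes with brackets, and for $r_k<q$ the limit of $\eta^{r_k}D_\eta^{-1}Y_k\circ D_\eta$ has the value $\partial_k$ at the origin. Hence the subsystem has full Lie rank there.

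An analytic system of the form (14) with full Lie rank is small-time locally controllable if all brackets with an even number of control fields vanish at the origin. This is a special case of [18, Thm. 7.3]. Lemma 3.2 therefore applies to the subsystem, with the $2^m$ modes $\nu\in\{-1,1\}^m$. It gives controls $\nu^y$, continuous in $L^1$ with respect to $y\in\mathcal B_r$, that steer $\zeta'$ from $0$ to $y$ in time $\Delta t$. If $\zeta'$ is empty, use $\nu=0$ and omit the fixed-point argument in step 4.

*3) A cancelling pulse sequence.* We construct pulses $(i_j,t_j)$, $j=1,\dots,K_{\rm c}$, with $t_j>0$ and total time $u_{{\rm f},i}$ in mode $i$, such that for all $\theta$,
$$\mathrm e^{\theta t_{K_{\rm c}}\hat g_{i_{K_{\rm c}}}}\circ\dots\circ\mathrm e^{\theta t_1\hat g_{i_1}}=\mathrm{id}. \tag{15}$$

Let $e_i$ be the classes of the unit vectors in $E:=\mathbb R^m/\mathbb Ru_{\rm f}$. In the simply connected free nilpotent Lie group of step $q$ over $E$, let $\Sigma$ be the set of nonempty products of elements $\exp(te_i)$ with $t>0$. Since $b>0$, each $-e_i$ is a positive combination of the other generators. By the Lie product formula, the closure of $\Sigma$ contains $\exp(-te_i)$. Thus $\Sigma$ is dense.

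By Krener's theorem, $\Sigma$ has interior points, and so does $\Sigma^{-1}$. Hence $\Sigma$ meets $\Sigma^{-1}$, and some product $\prod_j\exp(t_je_{i_j})$ with $t_j>0$ is the identity. Projection onto $E$ shows that its vector of total times is a positive multiple of $u_{\rm f}$. A dilation of the group makes this multiple one.

We have $\sum_iu_{{\rm f},i}\hat g_i=0$, and brackets of more than $q$ fields $\hat g_i$ vanish by homogeneity. Thus $e_i\mapsto\theta\hat g_i$ defines a representation of the nilpotent Lie algebra on the polynomials of weighted degree at most $q$. Exponentiate it and apply the identity product to the coordinate functions. This gives (15).

*4) Modulation.* Let $\theta,\eta>0$ be small and $h:=\theta\eta$. For $\nu\in[-1,1]^m$, put
$$\xi:=\nu-\Big(\sum_i\nu_i\Big)u_{\rm f},\qquad a_i:=1+\eta\xi_i/u_{{\rm f},i}.$$
Apply the pulses $(i_j,ha_{i_j}t_j)$ to the original system. This block has length $h$ because $\sum_i\xi_i=0$. In the scaled coordinates $D_\eta^{-1}\zeta$, again written $\zeta$, pulse $j$ is the time-$t_j$ flow of
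$$\theta a_{i_j}\big(g_{i_j}^\eta+\eta f_0^\eta\big).$$

The block map $\Pi(\zeta;\theta,\eta,\nu)$ is therefore smooth in all arguments, for bounded $\zeta$ and $(\theta,\eta)$ near zero. It equals $\zeta$ for $\theta=0$. By (15), it also equals $\zeta$ for $\eta=0$. Hence $\Pi-\zeta$ is $\theta\eta$ times a smooth function. Moreover,
$$\partial_\theta\Pi\big|_{\theta=0}=\sum_i(u_{{\rm f},i}+\eta\xi_i)(g_i^\eta+\eta f_0^\eta)=\eta\Big(f_0^\eta+\sum_i\nu_ig_i^\eta\Big).$$
Uniformly on bounded sets, we conclude that
$$\Pi=\zeta+h\Big(\hat f_0(\zeta)+\sum_i\nu_i\hat g_i(\zeta)+O(\theta+\eta)\Big). \tag{16}$$

Take $\Lambda:=\lfloor K/K_{\rm c}\rfloor$ blocks, with $h=\Delta t/\Lambda$ and $\eta=h/\theta$. On each block, let $\nu$ be the average of $\nu^y$ over that block. The solution of (14) under $\nu^y$ satisfies the corresponding Euler recursion with local error $O(h^2)$. Apply the discrete Grönwall inequality to (16) on the unit neighborhood of these solutions. For small $\theta$ and $\eta$, the scaled states at the block ends stay within $C(\theta+\eta)$ of them. The constant is independent of $y$, $\theta$, and $\eta$.

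Fix $\theta$ so small that $2C\theta\le\min\{r,1\}$, and let $K$ be so large that $\eta\le\theta$ and all $a_i\ge1/2$. Let $Z(y)$ be the $\zeta'$-part of the scaled final state. It is continuous in $y$, and $\|Z(y)-y\|\le r$ on $\mathcal B_r$. Brouwer's theorem, applied to $y\mapsto y-Z(y)$, gives a point with $Z(y)=0$.

Let $P$ be the corresponding pattern. The remaining scaled coordinates are bounded and have weight $q$. Undoing the scaling gives $\|F(0,P)\|\le C\eta^q\le CK^{-q}$. If $S_{q-1}=\mathbb R^{n_x}$, no coordinates remain, and $F(0,P)=0$.

Each pulse has length at least $h\min_jt_j/2\ge c/K$. Each block has average $u_{\rm f}+\eta\xi$, so $\sigma_P\le C(h+\eta)\le C/K$. This proves part 1.

*5) The lower bound.* Under the hypotheses of part 2, $g(0)\ne0$, since otherwise all brackets would vanish at the origin. In step 1, choose $Y_1=g$ and $Y_{n_x}=\mathrm{ad}_g^qf_0$, with $r_{n_x}=q$. Under any pattern,
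$$\dot\zeta=f_0(\zeta)+\omega(t)\,\partial_1,\qquad\omega(t)\in\{-u_{{\rm f},2},u_{{\rm f},1}\},$$
and the last component of $f_0$ satisfies $\partial_1^qf_{0,n_x}(0)=1$.

Put $\Gamma:=\sum_{k\ge2}|\zeta_k|^{q/r_k}$ and $\Xi:=\zeta_1^q+\Gamma$. Then $|\zeta_k|\le\Xi^{r_k/q}$, and step 1 gives $|f_{0,k}|\le C\Xi^{r_k/q}$ near the origin. The component $f_{0,n_x}$ is the sum of $\zeta_1^q/q!$, other monomials of weighted degree $q$, and a remainder $O(\Xi^{1+1/q})$. Each of these other monomials is bounded by $C|\zeta_1|^s\Gamma^{1-s/q}$ for some $s<q$. With Young's inequality, we obtain almost everywhere
$$\dot\Gamma\le C(\zeta_1^q+\Gamma),\qquad\dot\zeta_{n_x}\ge\frac{\zeta_1^q}{2\,q!}-C\Gamma,\qquad|f_{0,1}|\le\frac b2 \tag{17}$$
in a neighborhood of the origin. This neighborhood and $C$ do not depend on $\Delta t$. By (3), the trajectory from the origin remains there if $\sigma_P\le\varepsilon$ and $\varepsilon$ is small.

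Let $I:=\int_0^{\Delta t}\zeta_1^q\,\mathrm dt$. Grönwall's lemma gives $\Gamma\le C\mathrm e^{C\Delta t}I$. Therefore
$$\zeta_{n_x}(\Delta t)\ge\Big(\frac1{2\,q!}-C^2\Delta t\,\mathrm e^{C\Delta t}\Big)I\ge\frac I{4\,q!}$$
for $\Delta t\le T^*$ with $T^*$ small. If $n_x=2$, then $\Gamma=|\zeta_2|$. In that case, (17) gives $\zeta_2\ge0$ and $\zeta_2(\Delta t)\ge\mathrm e^{-C\Delta t}I/(2\,q!)$ for every $\Delta t$.

On each pulse, $\zeta_1$ is monotone with speed at least $b/2$. For a pattern with at most $K$ pulses of lengths $t_j$, Jensen's inequality yields
$$I\ge\frac{(b/4)^q}{q+1}\sum_jt_j^{q+1}\ge\frac{(b/4)^q\,\Delta t^{\,q+1}}{(q+1)K^q}.$$
Since $\|F(0,P)\|\ge c\,|\zeta_{n_x}(\Delta t)|$, part 2 follows. ∎
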